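\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gh}{\hat g}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Clipping that preserves convexity:\\ faster extensions and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient clipping bounds the influence of a sample with one gradient evaluation, but it destroys convexity. The Lipschitzian extension, which Asi, Chadha, Cheng and Duchi use in its place, keeps convexity but is defined by an optimization problem. We determine the cost of keeping convexity. Consider any rule that leaves $L$-Lipschitz losses unchanged and turns every other convex loss into a convex $CL$-Lipschitz one, where $C\ge2$. For $H$-smooth losses on a ball of radius $D$ in $\R^d$, with $H=\infty$ allowed, the optimal number of first-order queries per clipped gradient is
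\[
1+\min\Big\{\frac1C\sqrt{\frac{HD}{L}},\ \frac{d}{C^2}\Big\}
\]
up to logarithmic factors. The lower bound holds for randomized rules that only keep gradients approximately monotone. The upper bounds come from two new extensions, one of which rests on the low $M^*$ estimate of convex geometry. The Lipschitzian extension does not attain this tradeoff: without smoothness, no bounded number of queries approximates its subgradients, even in the plane. As an application, we obtain the optimal rate for heavy-tailed convex optimization under pure differential privacy with a polynomial number of queries on every input.
\end{abstract}

\section{Introduction}\label{sec:intro}

In differentially private stochastic convex optimization, an algorithm receives independent samples $S_1,\dots,S_n\sim P$ and must privately solve
\begin{equation}\label{eq:obj}
\text{minimize}~~ f(x)=\E_P[F(x;S)] \qquad\text{subject to}~~ x\in\X .
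\end{equation}
Many privacy proofs for this problem use two properties of the losses. A Lipschitz bound limits the effect of the one sample that changes, and convexity prevents the other samples from amplifying that effect. Convexity usually follows from the form of the model. The Lipschitz constant depends on the data, so it has to be enforced.

Asi, Chadha, Cheng and Duchi~\cite{ACCD22} meet this issue in their work on private interpolation. Their algorithm repeatedly lowers the Lipschitz constant $L$ it assumes, and it must stay private on datasets where the assumption is wrong. They therefore replace each loss by its \emph{Lipschitzian extension}
\begin{equation}\label{eq:ext}
F_L(x)=\inf_{y\in\R^d}\{F(y)+L\norm{x-y}\}.
\end{equation}
They prefer this to gradient clipping because the result is convex, and so can be handed to any private optimizer for Lipschitz convex losses, including the linear-time ones of~\cite{FKT20}. They note that the extension costs nothing extra when $F$ is already $L$-Lipschitz. On the losses it is meant to repair, however, each gradient requires solving~\eqref{eq:ext}.

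So clipping is cheap and loses convexity, while the extension keeps convexity and appears expensive. This raises two questions. Is there a way to clip that is both cheap and convex? If not, how many queries are needed, and how many can we save by accepting a larger Lipschitz constant $CL$?

\subsection{Our contributions}

We settle both questions up to logarithmic factors. Let $\X$ be a ball of radius $D$, let the losses be $H$-smooth, and write $K=HD/L\in(0,\infty]$.

\begin{enumerate}
\item \textbf{Convex clipping is hard} (Section~\ref{sec:hard}): every rule needs $\widetilde\Omega(\min\{\sqrt K/C,\,d/C^2\})$ queries per gradient. Randomization, polynomially many preprocessing queries and a small constant error do not help. The bound persists if only the mean of the output has to be monotone.

\item \textbf{A faster extension for smooth losses} (Section~\ref{sec:smooth}): we give a deterministic rule that uses $\widetilde O(1+\sqrt K/C)$ queries and also preserves smoothness. In high dimension, the Lipschitzian extension with the same constant $CL$ needs $\Omega(\sqrt{K/C})$ queries.

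\item \textbf{A faster extension for all convex losses} (Section~\ref{sec:general}): we give a randomized rule that uses $\widetilde O(1+d/C^2)$ queries, however steep the loss is. It constrains the gradient in only about $d/C^2$ random directions, and a theorem on random sections of convex bodies controls all the others. For $C=2$ the rule can be made deterministic.

\item \textbf{Private optimization at bounded cost} (Section~\ref{sec:heavy}): for losses whose Lipschitz constants have $k$ bounded moments, we attain the optimal pure-privacy rate with $O(n^3d\log(nd))$ queries on every dataset.

\item \textbf{Optimality} (Section~\ref{sec:opt}): our bounds match for all $d$, all $K$ and all $C\ge2$. We also identify why~\eqref{eq:ext} is so costly. It preserves every small gradient, even those of losses that are steep elsewhere, and no convex rule with this property has bounded query complexity on nonsmooth losses.
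\end{enumerate}

\subsection{Related work}

Clipping is the standard way to enforce a gradient bound in private learning~\cite{ACG16}. Song, Steinke, Thakkar and Thakurta~\cite{SSTT21} show that for generalized linear models it amounts to minimizing a convex, Huber-type loss, and that for other convex losses the clipped field need not be a gradient field. Asi, Liu and Tian~\cite{ALT24} observe that clipped gradient steps can be expansive, and work around this with the sparse vector technique. They also reduce heavy-tailed problems to Lipschitz ones when each sample comes with its Lipschitz constant. Lowy~\cite{Lowy26} uses Lipschitz extensions to obtain optimal heavy-tailed rates under pure privacy. For general losses, his running time depends on the realized Lipschitz constants and is polynomial with high probability. These papers and~\cite{ACCD22} are the closest to ours. Each analyzes particular rules, and we know of no earlier query lower bound that covers all convex rules. Our lower bound concerns rules applied to one sample at a time. It does not limit algorithms whose privacy is proved without convexity.

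The rules we study are convex analogues of the local Lipschitz filters of Jha and Raskhodnikova~\cite{JR13}. Those filters repair arbitrary functions on a grid, and nonadaptive ones need exponentially many queries in the dimension~\cite{JR13,AJMR15}. Kornowski and Shamir~\cite{KS22} prove a tradeoff in a similar spirit for black-box smoothing of nonconvex functions.

Several of our tools are borrowed. Maxima of hidden linear functions and nested intervals are classical sources of oracle lower bounds~\cite{NY83,BGP17}, and smoothing such functions locally is due to Guzm\'an and Nemirovski~\cite{GN15}. Rescaling a function about a reference point is the idea behind radial methods~\cite{Ren16,Gri24}. We also use the low $M^*$ estimate~\cite{Mil85,PT86} and accuracy certificates for cutting-plane methods~\cite{NOR10}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
All vector norms are Euclidean. After replacing $F$ by $F(D\,\cdot)/(LD)$, we may take $L=1$ and $\X=\{x:\norm x\le1\}$, and the smoothness constant becomes $K=HD/L$. Let $\F_K$ be the class of convex $F:\R^d\to\R$ with $K$-Lipschitz gradient, and let $\F_\infty$ be the class of all convex $F:\R^d\to\R$. We write $\Lip(F)$ for the largest norm of a subgradient of $F$ at a point of $\X$, and $F^*(g)=\sup_z\{\ip gz-F(z)\}$ for the conjugate. A vector $g$ is an \emph{$\eta$-subgradient} of $F$ at $x$ if $F(z)\ge F(x)+\ip g{z-x}-\eta$ for all $z\in\R^d$. A \emph{query} at $z\in\R^d$ returns $F(z)$ and a fixed subgradient $\nabla F(z)$. It also reveals $F^*(\nabla F(z))=\ip{\nabla F(z)}z-F(z)$. All algorithms are assumed measurable.

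\begin{definition}
A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if $\Pr(\mathcal M(\mathcal S)\in O)\le e^\eps\Pr(\mathcal M(\mathcal S')\in O)+\delta$ whenever $O$ is an event and $\mathcal S,\mathcal S'$ differ in one sample. When $\delta=0$ we say $\eps$-DP.
\end{definition}

A \emph{$q$-query rule} receives a point $x\in\X$ and a random seed, makes at most $q$ adaptive queries to $F$, and returns a vector $\gh_F(x)$. All calls share the seed, but a call has no memory of other calls. This is the relevant model because a privacy proof compares calls made in two different runs of a mechanism.

\begin{definition}[Convex clipping]\label{def:clip}
A rule is \emph{faithful} if $\gh_F=\nabla F$ on $\X$ whenever $\Lip(F)\le1$. A faithful rule is a \emph{$(C,\eta,\beta)$-convex clipping rule} for $\F_K$ if the following holds for each $F\in\F_K$. With probability at least $1-\beta$ over the seed, there is a convex $C$-Lipschitz \emph{surrogate} $\widetilde F:\R^d\to\R$ such that $\gh_F(x)$ is an $\eta$-subgradient of $\widetilde F$ at $x$ for all $x\in\X$.
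\end{definition}

When a surrogate exists, every pair $x,y\in\X$ satisfies
\begin{equation}\label{eq:two}
\norm{\gh_F(x)}\le C\qquad\text{and}\qquad \ip{\gh_F(x)-\gh_F(y)}{x-y}\ge-2\eta .
\end{equation}
Our lower bounds use only~\eqref{eq:two}. The next proposition shows that Definition~\ref{def:clip} suffices for the black-box reduction of~\cite[Section 4.1]{ACCD22}, and that~\eqref{eq:two} is necessary for it. Consider a mechanism that accesses each sample through a map $\X\to\R^d$. Call it \emph{conditionally $(\eps,\delta)$-DP} if it is $(\eps,\delta)$-DP over datasets in which each map returns $\eta$-subgradients of some convex $C$-Lipschitz function.

\begin{proposition}\label{prop:wrap}
\begin{enumerate}
\item Running a conditionally $(\eps,\delta)$-DP mechanism on the outputs of a $(C,\eta,\beta)$-convex clipping rule is $(\eps,\delta+(n+1)\beta)$-DP on all datasets from $\F_K$. The rule has no effect when every loss has $\Lip(F)\le1$.
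\item Suppose a faithful rule makes every conditionally $(0,0)$-DP mechanism $(\eps,\beta)$-DP on $\F_K$. Then for each $F\in\F_K$ and $x,y\in\X$, condition~\eqref{eq:two} holds with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Two neighboring datasets contain at most $n+1$ distinct losses. For item 1, condition on a seed for which all of them have surrogates. For item 2, take the mechanism that reports whether the first sample violates~\eqref{eq:two} at $x,y$. It is conditionally $(0,0)$-DP. Composed with the rule, it never reports a violation for the zero loss, so it reports one for $F$ with probability at most $\beta$.
\end{proof}

All our surrogates are built by keeping some of the supporting planes of $F$. For a set $G$ of slopes, define
\begin{equation}\label{eq:FG}
F_G(x)=\sup_{g\in G}\{\ip gx-F^*(g)\}.
\end{equation}
The Lipschitzian extension is the case in which $G$ is a ball about the origin.

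\begin{lemma}\label{lem:FG}
Let $F\in\F_K$, and let $G\subset\{g:\norm g\le C\}$ be a closed convex set on which $F^*$ is not identically infinite. Then:
\begin{enumerate}
\item $F_G$ is $C$-Lipschitz and belongs to $\F_K$.
\item If $g\in G$ and $\ip gx-F^*(g)\ge F_G(x)-\eta$, then $g$ is an $\eta$-subgradient of $F_G$ at $x$.
\item If $\nabla F(x)\in G$, then $F_G(x)=F(x)$ and $\nabla F(x)$ is a subgradient of $F_G$ at $x$.
\end{enumerate}
\end{lemma}

\section{Hardness of convex clipping}\label{sec:hard}

We first show that no rule combines the cost of clipping with the guarantees of the extension. To cover algorithms that reuse a sample many times, we also allow the rule $N$ \emph{set-up queries}. These are made before it sees $x$ and do not count towards $q$. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $C\ge1$ and $K\in(0,\infty]$, and put
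\[
Q=\min\Big\{\frac{\sqrt K}{C},\ \frac{d}{C^2\log(2d+N)}\Big\}.
\]
Consider a $q$-query rule, $q\ge1$, that has $N$ set-up queries and is faithful on $\F_K$.
\begin{enumerate}
\item If $q\le cQ$, there are $F\in\F_K$ and $x,y\in\X$ such that, with probability greater than $1/3$,
\[
\norm{\gh_F(x)}>C\qquad\text{or}\qquad\ip{\gh_F(x)-\gh_F(y)}{x-y}\le-\tfrac1{50}.
\]
\item If $q+\log C\le cQ$ and the output always has norm at most $C$, there are $F\in\F_K$ and $x,y\in\X$ such that $\ip{\E\gh_F(x)-\E\gh_F(y)}{x-y}\le-\frac1{100}$.
\end{enumerate}
\end{theorem}

The failure is large: in the original units, monotonicity is violated by a constant multiple of $LD$. Such a violation makes the step $x\mapsto x-\gamma\gh_F(x)$ expansive for every $\gamma>0$. Ordinary clipping and its rescaled variants have $q=1$, so they cannot preserve convexity unless $C\gtrsim\min\{\sqrt K,\sqrt{d/\log(2d)}\}$. Item 2 covers rules that are convex only on average, such as rules based on random perturbations.

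The proof uses faithfulness only for losses that are $1$-Lipschitz on all of $\R^d$. Moreover, every loss in the proof is minimized at the origin. The bound therefore holds for interpolation problems, even if the rule is told the common minimizer.

\section{Faster rules from anchored extensions}\label{sec:upper}

We now construct rules that match Theorem~\ref{thm:lb}. Each begins with a query at the origin, which we call the \emph{anchor}, and subtracts a constant so that $F(0)=0$. Then $F^*\ge0$, and $F^*(g)$ measures how far below $F(0)$ the supporting plane of slope $g$ passes. If $\Lip(F)\le1$, every gradient $g=\nabla F(x)$ with $x\in\X$ satisfies two constraints:
\begin{equation}\label{eq:anchor}
\norm g\le1\qquad\text{and}\qquad F^*(g)=\ip gx-F(x)\le2 .
\end{equation}
The Lipschitzian extension imposes only the first. The second can be imposed by a one-dimensional search, and it already excludes many steep planes. Once it is in place, a weaker and cheaper version of the first constraint is enough.

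Section~\ref{sec:smooth} develops this idea for smooth losses and Section~\ref{sec:general} for arbitrary convex losses. Section~\ref{sec:heavy} applies it to private optimization. The proofs are in Appendix~\ref{app:upper}.

\subsection{Smooth losses}\label{sec:smooth}

We merge the two constraints into one. Set $\tau=4/(C^2-1)$ and $B=2+\tau/2=\tau C^2/2$, and let
\begin{equation}\label{eq:Gsmooth}
\phi(g)=F^*(g)+\frac\tau2\norm g^2,\qquad G=\{g:\phi(g)\le B\}.
\end{equation}
The Lagrangian of~\eqref{eq:FG} then leads to the proximal points
\begin{equation}\label{eq:yt}
y_t=\operatorname*{argmin}_{y\in\R^d}\Big\{(1-t)\tau F(y)+\frac12\norm{y-tx}^2\Big\},\qquad t\in[0,1].
\end{equation}
For every $t$, this problem has condition number at most $1+\tau K=O(1+K/C^2)$. Algorithm~\ref{alg:smooth} finds the right $t$ by bisection.

\begin{algorithm}[ht]
\caption{Anchored extension for smooth losses}\label{alg:smooth}
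\begin{algorithmic}[1]
\REQUIRE point $x\in\X$, smoothness $K$, constant $C$, tolerance $\eta$
\STATE If $\norm{\nabla F(0)}>1$, return $0$. Otherwise, if $\phi(\nabla F(x))\le B$, return $\nabla F(x)$.
\STATE Set $\Lambda=2+K$, $\zeta=\eta/(160\Lambda^3)$, $t_-=0$ and $t_+=1$.
\LOOP
\STATE Set $t=(t_-+t_+)/2$. Use accelerated gradient descent to find $\hat y$ with $\norm{\hat y-y_t}\le\zeta/(20\Lambda^2)$.
\STATE If $B-2\zeta\le\phi(\nabla F(\hat y))\le B$, return $\nabla F(\hat y)$.
\STATE If $\phi(\nabla F(\hat y))>B$, set $t_+=t$. Otherwise set $t_-=t$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Let $K<\infty$, $C\ge2$ and $0<\eta\le1$. Algorithm~\ref{alg:smooth} is a deterministic $(C,\eta,0)$-convex clipping rule for $\F_K$. Its surrogates are $K$-smooth, and its number of queries is
\[
O\Big(\Big(1+\frac{\sqrt K}{C}\Big)\log^2\frac{2+K}{\eta}\Big).
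\]
\end{theorem}

Because the surrogate is smooth, the output is within $\sqrt{2K\eta}$ of its gradient, and gradient steps of size at most $2/K$ on the surrogate are nonexpansive. This is the property that the linear-time algorithms of~\cite{FKT20} need. When $\Lip(F)\le1$, the rule stops after two queries.

\begin{remark}
If $C\ge1+K$, no search is needed. Return $0$ if $\norm{\nabla F(0)}>1$, and return $\nabla F(x)$ otherwise. In the localization algorithm of~\cite{ACCD22}, every epoch after the first has $K=1/2$. In those epochs, this two-query rule can replace the Lipschitzian extension, at the price of a factor $3/2$ in the Lipschitz constant.
\end{remark}

\subsection{Arbitrary convex losses}\label{sec:general}

Without smoothness, proximal points are expensive, and we save queries by reducing the dimension instead. For a matrix $A\in\R^{r\times d}$ of operator norm one, let
\begin{equation}\label{eq:GA}
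G_0=\{g:F^*(g)\le2\},\qquad G=\{g\in G_0:\norm{Ag}\le2\}.
\end{equation}
The dual of~\eqref{eq:FG} now has only $r+1$ variables. It is the minimization of
\begin{equation}\label{eq:Phi}
\Phi(s,v)=sF\Big(\frac{x-A^\top v}{s}\Big)+2(s-1)+2\norm v\qquad\text{over } s\ge1,\ v\in\R^r .
\end{equation}
It may seem that $G$ leaves $d-r$ directions unconstrained. However, every $g\in G_0$ satisfies $\ip gu\le F(u)+2$ for all $u$. Checking that $F(u)\le1$ at a few random unit vectors therefore certifies that $G_0$ has Gaussian width $O(\sqrt d)$. For random $A$, the low $M^*$ estimate then bounds the radius of $G$ by $O(\sqrt{d/r})$.

Algorithm~\ref{alg:general} has two versions. In the \emph{deterministic} version, $r=d$, $A=I$, and the test set is $U=\{\pm e_1,\dots,\pm e_d\}$. In the \emph{randomized} version, $r=\lceil c_0(d/C^2+\log(4/\beta))\rceil$ for a large absolute constant $c_0$. The seed supplies a set $U$ of $\lceil4\log(1/\beta)\rceil$ independent uniform unit vectors and a standard Gaussian matrix $\Gamma\in\R^{r\times d}$, and $A=\Gamma/\norm\Gamma_{\rm op}$. If this $r$ is at least $d$, we use the deterministic version.

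\begin{algorithm}[ht]
\caption{Anchored extension on a subspace}\label{alg:general}
\begin{algorithmic}[1]
\REQUIRE point $x\in\X$, matrix $A\in\R^{r\times d}$, test set $U$, tolerance $\eta$
\STATE Set $g_0=\nabla F(0)$. If $\norm{g_0}>1$, or if $F(u)>1$ for some $u\in U$, return $0$.
\STATE If $\nabla F(x)\in G$, return $\nabla F(x)$.
\STATE Set $\rho=21\sqrt d$ and $T=\lceil3(r+1)\log(22\rho^2/\eta)\rceil$.
\STATE Run $T$ steps of the center-of-gravity method on $\Phi$ over $\Omega=[1,4\rho]\times\{v:\norm v\le2\rho\}$. Let $g_1,\dots,g_T$ be the subgradients of $F$ that it receives.
\STATE Find a probability vector $(\pi_0,\dots,\pi_T)$ maximizing $\sum_j\pi_j(\ip{g_j}x-F^*(g_j))$ subject to $\sum_j\pi_jF^*(g_j)\le2$ and $\norm{A\sum_j\pi_jg_j}\le2$.
\RETURN $\sum_j\pi_jg_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $C\ge2$, $0<\eta\le1$ and $0<\beta\le1/2$. The randomized version of Algorithm~\ref{alg:general} is a $(C,\eta,\beta)$-convex clipping rule for $\F_\infty$, and its number of queries is
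\[
O\Big(\Big(\frac d{C^2}+\log\frac1\beta\Big)\log\frac{2d}\eta\Big).
\]
The deterministic version is a $(2,\eta,0)$-convex clipping rule with $O(d\log(2d/\eta))$ queries. In both versions the surrogate vanishes at the origin, equals $F-F(0)$ on $\X$ if $\Lip(F)\le1$, and is $K$-smooth if $F$ is.
\end{theorem}

These bounds involve no parameter of $F$. In particular, polylogarithmically many queries turn an arbitrary convex loss into a convex $O(\sqrt d)$-Lipschitz one.

\subsection{Private optimization at bounded cost}\label{sec:heavy}

A query bound that is uniform over all convex losses is most useful when Lipschitz constants can be arbitrarily large, as in heavy-tailed problems. We combine Theorem~\ref{thm:general} with the phased algorithm of Feldman, Koren and Talwar~\cite{FKT20}.

\begin{theorem}\label{thm:heavy}
Let $k\ge2$, $0<L_2\le L_k$, $n\ge2$ and $n\eps\ge d$. There is an algorithm that, on all datasets of convex losses, is $\eps$-DP and makes $O(n^3d\log(nd))$ queries. If $\E[\Lip(F(\cdot;S))^j]\le L_j^j$ for $j\in\{2,k\}$, its output $\hat x\in\X$ satisfies
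\[
\E f(\hat x)-\min_{x\in\X}f(x)=O\Big(\frac{L_2}{\sqrt n}+L_k\Big(\frac d{n\eps}\Big)^{1-1/k}\Big).
\]
\end{theorem}

This is the optimal rate identified, up to logarithmic factors, by Lowy~\cite{Lowy26}. The new feature is that the number of queries is polynomial on every input. Our error bound is in expectation, whereas his holds with high probability, and we count only queries, not arithmetic operations.

\section{Optimality and pointwise faithfulness}\label{sec:opt}

Together, Theorems~\ref{thm:lb}--\ref{thm:general} determine the query complexity of convex clipping.

\begin{corollary}\label{cor:main}
Let $d\ge1$, $K\in(0,\infty]$, $C\ge2$, $0<\eta<1/100$ and $0<\beta\le1/3$. Let $q^\star$ be the least number of queries of a $(C,\eta,\beta)$-convex clipping rule for $\F_K$, and put $\mathsf Q=1+\min\{\sqrt K/C,\,d/C^2\}$. Then, up to absolute constants,
\[
\frac{\mathsf Q}{\log(2d)}\ \lesssim\ q^\star\ \lesssim\ \mathsf Q\,\log^2\frac{2d}{\eta\beta}.
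\]
\end{corollary}
\begin{proof}
A faithful rule makes at least one query, so Theorem~\ref{thm:lb} and~\eqref{eq:two} give the lower bound. If $\sqrt K/C\le d/C^2$, then $K\le d^2$ and Theorem~\ref{thm:smooth} gives the upper bound. Otherwise use Theorem~\ref{thm:general}.
\end{proof}

The Lipschitzian extension falls short of this tradeoff. Suppose an algorithm computes $\eta$-subgradients of the extension $F_C$. With one more query it can return $\nabla F(x)$ whenever $\norm{\nabla F(x)}\le C$. Dividing by $C$ then gives a faithful rule on $\F_{K/C}$ that satisfies~\eqref{eq:two} with constant $1$ for all losses that are bounded below, as those in Theorem~\ref{thm:lb} are. That rule needs $\Omega(\min\{\sqrt{K/C},\,d/\log(2d)\})$ queries. For $C=\sqrt K$ and large $d$ this is $\Omega(K^{1/4})$, while Algorithm~\ref{alg:smooth} needs $O(\log^2(K/\eta))$.

For nonsmooth losses the gap is infinite. Call a rule \emph{pointwise faithful} if $\gh_F(x)=\nabla F(x)$ whenever $\norm{\nabla F(x)}\le1$, regardless of how $F$ behaves elsewhere. Both clipping and the Lipschitzian extension have this property. We prove the following in Appendix~\ref{app:opt}.

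\begin{theorem}\label{thm:pointwise}
Let $d\ge2$ and $C\ge1$, and let queries return the subgradient of least norm. For every pointwise faithful rule with a bounded number of queries, there are a convex $F$, bounded below, and points $x,y\in\X$ such that, with probability greater than $1/3$,
\[
\norm{\gh_F(x)}>C\qquad\text{or}\qquad\ip{\gh_F(x)-\gh_F(y)}{x-y}\le-\tfrac14 .
\]
In particular, no algorithm with a bounded number of queries returns a $\frac15$-subgradient of the Lipschitzian extension with probability $2/3$ for every such $F$ and every $x\in\X$.
\end{theorem}

The anchored extensions avoid this obstacle because they may change small gradients of a loss that is steep somewhere else. Proposition~\ref{prop:wrap} and Theorem~\ref{thm:heavy} show that this freedom is harmless in the applications considered here. Two questions remain open: whether a deterministic rule can attain $\widetilde O(1+d/C^2)$ queries, and what the optimal tradeoff is for pointwise faithful rules on smooth losses.

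\appendix

\section{Results from previous work}\label{app:prev}

\subsection{Standard tools}

\begin{fact}[\cite{HL93}]\label{fact:conj}
A closed proper convex function is finite and $K$-smooth on $\R^d$ if and only if its conjugate is $1/K$-strongly convex. If $h$ is convex and $M$-Lipschitz, its Moreau envelope $z\mapsto\min_{z'}\{h(z')+\frac K2\norm{z-z'}^2\}$ is convex, $K$-smooth and $M$-Lipschitz, and has the same minimizers as $h$. Its gradient at $z$ is $K(z-z')$, where $z'$ is the minimizing (proximal) point.
\end{fact}

\begin{fact}[\cite{Nes04}]\label{fact:agd}
Consider a $1$-strongly convex, $\kappa$-smooth function and a starting point within distance $2$ of its minimizer. For $\xi\le1$, accelerated gradient descent comes within distance $\xi$ of the minimizer after $O(\sqrt\kappa\log(2\kappa/\xi))$ gradient evaluations.
\end{fact}

\begin{fact}[\cite{LSB12}]\label{fact:sub}
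Consider a $\lambda$-strongly convex function on a closed convex set, with subgradients of norm at most $M$. Run $T$ projected subgradient steps of size $2/(\lambda(t+1))$ and average the iterates with weights proportional to $t$. The result has error at most $2M^2/(\lambda(T+1))$.
\end{fact}

The proof of Fact~\ref{fact:sub} takes a weighted average of the strong convexity inequalities at the iterates. If each of them holds only up to an additive $\eta$, the bound therefore grows by $\eta$.

\begin{fact}[\cite{Gru60}]\label{fact:gru}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{fact}

\begin{fact}[\cite{Ball97}]\label{fact:cap}
If $v$ is uniform on the unit sphere of a $d'$-dimensional subspace, then $\Pr(\ip vz>t\norm z)\le e^{-d't^2/2}$ for every fixed $z$ and $t\ge0$.
\end{fact}

\begin{fact}[\cite{LMPV17}]\label{fact:dev}
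Let $\Gamma\in\R^{r\times d}$ and $Z\in\R^d$ have independent standard Gaussian entries. For a bounded set $W\subset\R^d$, put $w(W)=\E\sup_{g\in W}\ip gZ$. There is an absolute constant $c_1$ such that, for $u\ge1$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{g\in W}\big|\norm{\Gamma g}-\sqrt r\norm g\big|\le c_1\Big(w(W)+u\sup_{g\in W}\norm g\Big).
\]
\end{fact}

\subsection{Proof of Lemma~\ref{lem:FG}}

The function $F_G$ is a supremum of a nonempty family of $C$-Lipschitz affine minorants of $F$. It is therefore finite, convex, $C$-Lipschitz and at most $F$. It is the conjugate of $F^*$ plus the indicator of $G$. If $K<\infty$, this sum is closed and $1/K$-strongly convex, so $F_G$ is $K$-smooth by Fact~\ref{fact:conj}. Item 2 follows from $F_G(z)\ge\ip gz-F^*(g)$. For item 3, the vector $g=\nabla F(x)$ satisfies $\ip gx-F^*(g)=F(x)\ge F_G(x)$. Equality must hold, and item 2 applies with $\eta=0$. \qed

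\section{Proofs from Section~\ref{sec:hard}}\label{app:hard}

\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Proof outline.} We build two losses $F_+,F_-$ and three points $x,y_+,y_-$. Each loss is a smoothed maximum of a norm term, a linear piece of small slope $a_\pm$, and many steep linear pieces.
\begin{enumerate}
\item Called at $y_\pm$, the rule finds no steep piece, so faithfulness forces it to return $a_\pm$.
\item Called at $x$, the rule cannot get past the steep pieces to see $a_\pm$. It returns the same vector for both losses.
\item The point $x$ is very close to the midpoint of $y_+$ and $y_-$. No vector of norm at most $C$ is then monotone against both $a_+$ and $a_-$.
\end{enumerate}}}
\medskip

We first record that smoothing is local, in the manner of~\cite{GN15}.

\begin{lemma}\label{lem:local}
Let $h$ be a maximum of finitely many convex $M$-Lipschitz pieces, and let $\gamma\ge2M^2/K$. Deleting pieces whose value at $z$ is at most $h(z)-\gamma$ changes neither the value nor the gradient at $z$ of the $K$-smooth Moreau envelope.
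\end{lemma}
\begin{proof}
Let $h'\le h$ be the maximum of the remaining pieces, and let $z'$ be its proximal point at $z$. Then $h'(z)=h(z)$ and $\norm{z'-z}\le M/K$. At $z'$, a deleted piece is at most $h'(z)-\gamma+M^2/K\le h'(z')$. Hence $h(z')=h'(z')$, and $z'$ is also the proximal point of $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{Construction.}
Put $\bar q=q$ for item 1 and $\bar q=\lceil q+\log C\rceil$ for item 2, so that $\bar q\le2cQ$. Set
\[
J=8192\,\bar q,\qquad m=\lceil3200C^2J\rceil,\qquad M=40\sqrt m,\qquad\gamma=1/J,\qquad K_0=2M^2J .
\]
We have $m=O(C^2\bar q)$ and $K_0=O(C^2\bar q^2)$, and the hypothesis implies $d\ge C^2/(2c)$. If $c$ is small enough, then $K_0\le K$, $m+2\le d$, and $(d-2)/(20000m)\ge10\log(2d+N)$. Consequently
\begin{equation}\label{eq:geo}
\beta_1:=2(q+N)(m+1)\exp\Big(-\frac{d-2}{20000\,m}\Big)\le(2d+N)^{-7}\le\frac1{1000C}.
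\end{equation}

Draw a uniformly random orthonormal system $v_1,\dots,v_m,w$ in $\R^d$. Independently, declare each \emph{cell} $(i,j)\in[m]\times[J]$ \emph{live} with probability $1/m$, independently over cells. Let $R$ be the set of rows $i$ that contain a live cell. For $\sigma\in\{+1,-1\}$ define
\[
p=\frac1{\sqrt m}\sum_{i\notin R}v_i,\qquad
x=\frac4{5\sqrt m}\sum_{i=1}^mv_i,\qquad
y_\sigma=\frac{4p-\sigma w}5,\qquad
a_\sigma=\frac{4p+\sigma w}5 .
\]
The vectors $x,y_\sigma,a_\sigma$ have norm at most $\sqrt{17}/5<1$. Note that $x$ does not depend on the live cells. The pieces are
\[
b(z)=\tfrac25\norm z+\tfrac15,\qquad \ell_\sigma(z)=\ip{a_\sigma}z,\qquad \nu_{ij}(z)=M\ip{v_i}z-j/J .
\]
Let $\nu$ be the maximum of $\nu_{ij}$ over the live cells, with $\nu=-\infty$ if there are none. Define $F_b$, $F_\circ$, $F'_\sigma$ and $F_\sigma$ as the $K_0$-smooth Moreau envelopes of
\[
b,\qquad\max\{b,\nu\},\qquad\max\{b,\ell_\sigma\},\qquad\max\{b,\ell_\sigma,\nu\},
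\]
respectively. All of them lie in $\F_K$ and are minimized at the origin, and $F'_\sigma$ is $1$-Lipschitz on $\R^d$. Lemma~\ref{lem:local} applies to each of them with our $\gamma$.

Probabilities below are over both the construction and the seed. The number of live cells has mean $J$. By a Chernoff bound, the event $\mathcal E_0=\{|R|\le2J\}$ fails with probability at most $e^{-J/3}\le e^{-8\bar q}$. On $\mathcal E_0$ we have $|R|/m\le1/(1600C^2)$.

\paragraph{The set-up queries.}
Let $t=1/(100\sqrt m)$, so that $Mt=2/5$. Run the set-up phase on $F_b$. Its queries depend only on the seed. Let $\mathcal E_1$ be the event that each such query $z$ satisfies $|\ip wz|\le t\norm z$ and $|\ip{v_i}z|\le t\norm z$ for all $i$. By Fact~\ref{fact:cap}, it fails with probability at most $2N(m+1)e^{-dt^2/2}$.

On $\mathcal E_1$, both $\ell_\sigma(z)$ and $\nu(z)$ are at most $\frac25\norm z\le b(z)-\gamma$ at these queries. By Lemma~\ref{lem:local} and induction on the queries, the set-up phase is then the same for all our losses. From now on we analyze the rule whose set-up phase is always run on $F_b$. Its state after set-up depends only on the seed, and on $\mathcal E_1$ it agrees with the original rule on all our losses.

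\paragraph{The calls at $y_\sigma$.}
Run the rule at $y_\sigma$ on $F'_\sigma$, for both signs. These at most $2q$ queries depend only on the seed, $p$ and $w$. Condition on these and on a set of live cells satisfying $\mathcal E_0$. By rotation invariance, each $v_i$ with $i\in R$ is uniform on the unit sphere of $\{p,w\}^\perp$.

Let $\mathcal E_2$ be the event that $\ip{v_i}z\le t\norm z$ for all $i\in R$ and all these queries $z$. Fact~\ref{fact:cap} gives $\Pr(\mathcal E_0\setminus\mathcal E_2)\le2qm\,e^{-(d-2)t^2/2}$. On $\mathcal E_2$ we have $\nu(z)\le b(z)-\gamma$ at every query, so the run on $F_\sigma$ coincides with the run on $F'_\sigma$.

On $\mathcal E_0$ we have $\ell_\sigma(y_\sigma)=(16\norm p^2-1)/25\ge0.59$, while $b(y_\sigma)\le0.53$. Lemma~\ref{lem:local} gives $\nabla F'_\sigma(y_\sigma)=a_\sigma$. Faithfulness on $F'_\sigma$ now implies
\begin{equation}\label{eq:aty}
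\gh_{F_\sigma}(y_\sigma)=a_\sigma\quad\text{for both signs, on }\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2 .
\end{equation}

\paragraph{The call at $x$.}
Condition on the seed and on $v_1,\dots,v_m,w$, and run the rule at $x$ on $F_\circ$. We answer each query $z$ by inspecting cells in two stages.
\begin{enumerate}
\item Inspect the cells in decreasing order of $\nu_{ij}(z)$, with ties broken in a fixed way, and stop at the first live one. This determines $\nu(z)$.
\item Inspect all cells with $\nu_{ij}(z)\in(\nu(z)-\gamma,\nu(z)]$. Values in a row are $\gamma$ apart, so there are at most $m$ such cells.
\end{enumerate}
Afterwards, every cell with $\nu_{ij}(z)>\nu(z)-\gamma$ has been inspected. By Lemma~\ref{lem:local}, the inspected cells determine the answer to the query. Each choice of a cell thus depends only on the cells inspected before it.

It follows that the first-stage inspections of new cells form a sequence of independent trials with success probability $1/m$. This sequence contains at most $q$ successes, one per query. If its length reaches $mJ/128$, then a binomial variable of mean $J/128=64\bar q$ is at most $q$. By a Chernoff bound, this has probability at most $e^{-8\bar q}$. The second stages inspect at most $mq\le mJ/128$ cells in total. Hence the event
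\[
\mathcal E_3=\{\text{fewer than $mJ/64$ distinct cells are inspected}\}
\]
fails with probability at most $e^{-8\bar q}$.

We claim that on $\mathcal E_3$, every query $z$ satisfies $\ell_\sigma(z)\le\max\{b(z),\nu(z)\}-\gamma$ for both signs. Suppose not. Then
\[
\norm z\ge\ell_\sigma(z)>b(z)-\gamma\ge\tfrac25\norm z+\tfrac3{20}.
\]
This gives $\norm z\ge1/4$. Since $\ell_\sigma(z)\le\frac45\ip pz+\frac15\norm z$, it also gives $\ip pz\ge\norm z/4$. Let $I=\{i:\ip{v_i}z\ge\norm z/(8\sqrt m)\}$. By Cauchy--Schwarz,
\[
\tfrac14\norm z\le\ip pz\le\tfrac18\norm z+\sqrt{|I|/m}\,\norm z ,
\]
so $|I|\ge m/64$. For $i\in I$ and every $j$,
\[
\nu_{ij}(z)\ge5\norm z-1\ge\norm z\ge\ell_\sigma(z)>\nu(z)-\gamma .
\]
All $|I|J\ge mJ/64$ of these cells were therefore inspected, contradicting $\mathcal E_3$. This proves the claim. By Lemma~\ref{lem:local}, the runs at $x$ on $F_+$, $F_-$ and $F_\circ$ coincide, and so
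\begin{equation}\label{eq:atx}
\gh_{F_+}(x)=\gh_{F_-}(x)=:g\quad\text{on }\mathcal E_1\cap\mathcal E_3 .
\end{equation}

\paragraph{Conclusion.}
By~\eqref{eq:geo}, the event $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability at most $2e^{-8\bar q}+\beta_1$. This is at most $1/500$ in item 1, and at most $1/(500C)$ in item 2.

Write $e=x-\frac45p=\frac4{5\sqrt m}\sum_{i\in R}v_i$. This vector is orthogonal to $p$ and $w$, and $\norm e\le1/(50C)$ on $\mathcal E_0$. Also $x-y_\sigma=e+\sigma w/5$, so $\ip{a_\sigma}{x-y_\sigma}=1/25$. Let $\Delta_\sigma=\ip{\gh_{F_\sigma}(x)-\gh_{F_\sigma}(y_\sigma)}{x-y_\sigma}$. If $\mathcal E$ holds and $\norm g\le C$, then~\eqref{eq:aty} and~\eqref{eq:atx} give
\[
\frac{\Delta_++\Delta_-}2=\ip ge-\frac1{25}\le-\frac1{50}.
\]
For a uniformly random sign $\sigma$, the event in item 1 thus holds for $(F_\sigma,x,y_\sigma)$ with probability at least $\Pr(\mathcal E)/2>1/3$. In item 2 we always have $\Delta_\sigma\le4C$, so
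\[
\E\Delta_\sigma\le-\frac1{50}\cdot\frac{499}{500}+\frac4{500}<-\frac1{100}.
\]
In each case, some fixed outcome of the construction and of $\sigma$ satisfies the same bound over the seed alone. \qed

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

Throughout this appendix $F(0)=0$, so that $F^*\ge0$ and $F^*(\nabla F(0))=0$.

\subsection{Proof of Theorem~\ref{thm:smooth}}

If $\norm{\nabla F(0)}>1$, the surrogate is the zero function. Otherwise the set $G$ in~\eqref{eq:Gsmooth} is closed and convex and contains $\nabla F(0)$. Every $g\in G$ has $\frac\tau2\norm g^2\le B=\frac\tau2C^2$. By Lemma~\ref{lem:FG}, $F_G$ is convex, $C$-Lipschitz and $K$-smooth, and we take it as the surrogate.

If $\phi(\nabla F(x))\le B$, the rule returns an exact gradient of $F_G$. By~\eqref{eq:anchor}, this always happens when $\Lip(F)\le1$, so the rule is faithful. It remains to treat the case $\phi(\nabla F(x))>B$.

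\paragraph{The path $y_t$.}
Put $u(g)=\ip gx-F^*(g)$, and define
\begin{align*}
\psi(y)&=\phi(\nabla F(y))=\ip{\nabla F(y)}y-F(y)+\tfrac\tau2\norm{\nabla F(y)}^2,\\
\chi(y)&=u(\nabla F(y))=F(y)+\ip{\nabla F(y)}{x-y}.
\end{align*}
On the ball $\norm y\le3$ we have $\norm{\nabla F(y)}\le3\Lambda$. Since $\tau\le4/3$ and $\Lambda\ge2$, both $\psi$ and $\chi$ are $10\Lambda^2$-Lipschitz on this ball.

The objective in~\eqref{eq:yt} is $1$-strongly convex, and its gradient at $0$ has norm at most $2$. Thus $\norm{y_t}\le2$. With $p_t=\nabla F(y_t)$, the optimality condition reads $y_t=tx-(1-t)\tau p_t$. The gradient at $y_t$ of the objective with parameter $t'$ is therefore $(t-t')(x+\tau p_t)$. Strong convexity gives $\norm{y_t-y_{t'}}\le5\Lambda|t-t'|$, so $t\mapsto\psi(y_t)$ is $50\Lambda^3$-Lipschitz.

Since $y_t\in\partial F^*(p_t)$, the optimality condition also says that
\begin{equation}\label{eq:lag}
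p_t\ \text{ maximizes }\ t\,u(g)-(1-t)\phi(g)=\ip g{tx}-F^*(g)-(1-t)\tfrac\tau2\norm g^2 .
\end{equation}
In particular $\psi(y_0)=\min\phi\le\phi(\nabla F(0))\le B-2$. At the other end, $y_1=x$ and $\psi(y_1)>B$.

\paragraph{Number of queries.}
Each computed point satisfies $|\psi(\hat y)-\psi(y_t)|\le\zeta/2$ and $|\chi(\hat y)-\chi(y_t)|\le\zeta/2$. The loop therefore maintains $\psi(y_{t_-})\le B-\frac32\zeta$ and $\psi(y_{t_+})\ge B-\frac12\zeta$. This forces $t_+-t_-\ge\zeta/(50\Lambda^3)$, so the loop stops after $O(\log(\Lambda/\eta))$ iterations. By Fact~\ref{fact:agd}, each iteration uses $O(\sqrt{1+\tau K}\log(\Lambda/\eta))$ queries. Since $\tau\le16/(3C^2)$, the stated bound follows.

\paragraph{Accuracy.}
At termination, $\nabla F(\hat y)\in G$ and $\psi(y_t)\ge B-3\zeta\ge\psi(y_0)+1$. The latter gives $t\ge1/(50\Lambda^3)$. For every $g\in G$, property~\eqref{eq:lag} yields
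\[
t\,(u(g)-u(p_t))\le(1-t)(\phi(g)-\phi(p_t))\le3\zeta .
\]
Hence $F_G(x)\le\chi(y_t)+150\Lambda^3\zeta\le\chi(\hat y)+\eta$. By Lemma~\ref{lem:FG}, the output is an $\eta$-subgradient of $F_G$ at $x$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The algorithm makes at most $|U|+2+T$ queries, which gives both query bounds. The test in line 1 does not depend on $x$. If it rejects, the surrogate is the zero function. If it accepts, then $g_0\in G$, and we take the surrogate $F_G$ with $G$ as in~\eqref{eq:GA}. By Lemma~\ref{lem:FG}, $F_G(0)=0$.

Suppose $\Lip(F)\le1$. Then the test accepts, and $\nabla F(x)\in G$ for every $x\in\X$ by~\eqref{eq:anchor}. The rule is therefore faithful, and $F_G=F$ on $\X$. The rest of the theorem follows from Lemma~\ref{lem:FG} and the next two lemmas. The first bounds the slopes of the surrogate.

\begin{lemma}\label{lem:radius}
With probability at least $1-\beta$, either the test rejects, or $\norm g\le\rho$ on $G_0$ and $\norm g\le C$ on $G$. In the deterministic version this always holds, with $C=2$.
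\end{lemma}
\begin{proof}
Let $h(z)=\sup_{g\in G_0}\ip gz$. By Fenchel's inequality, $h\le F+2$. In the deterministic version, acceptance gives $\norm g_\infty\le3$ on $G_0$, and $\norm g\le2$ on $G$ by definition.

Now consider the randomized version, and let $\theta$ be a uniform unit vector. If $\Pr(F(\theta)\le1)<3/4$, the test accepts with probability at most $(3/4)^{|U|}\le\beta$, and we are done. So assume $\Pr(F(\theta)\le1)\ge3/4$ and $\norm{g_0}\le1$.

Let $Z$ be a standard Gaussian vector. Its norm is independent of its direction, and $\Pr(\norm Z\le3\sqrt d)\ge8/9$. Hence
\[
\Pr\big(h(Z)\le9\sqrt d\big)\ge\tfrac34\cdot\tfrac89=\tfrac23 .
\]
For $g\in G_0$, the variable $\ip gZ\le h(Z)$ is normal with standard deviation $\norm g$. The $2/3$ quantile of the standard normal law exceeds $0.43$, so $\norm g\le9\sqrt d/0.43\le\rho$. Thus $h$ is $\rho$-Lipschitz, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}h(Z)\le\rho^2$. A mean is within one standard deviation of a median, so
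\[
w(G_0)=\E h(Z)\le9\sqrt d+\rho=30\sqrt d .
\]

Let $u=\sqrt{\log(4/\beta)}$. Apply Fact~\ref{fact:dev} to the unit ball and to $W=\{g\in G_0:\norm g\le C\}$, neither of which depends on $\Gamma$. Since $r<d$, with probability at least $1-\beta$ we have
\[
\norm\Gamma_{\rm op}\le\sqrt d+c_1(\sqrt d+u)\qquad\text{and}\qquad
\sqrt r\norm g\le\norm{\Gamma g}+c_1(30\sqrt d+uC)\quad\text{for all }g\in W .
\]
Suppose $G$ contains a vector of norm greater than $C$. Since $G$ is convex and contains $g_0$, it then contains some $g$ with $\norm g=C$. This $g$ lies in $W$ and has $\norm{\Gamma g}\le2\norm\Gamma_{\rm op}$. Using $C\ge2$, we obtain
\[
\sqrt r\le(2+32c_1)\frac{\sqrt d}C+2c_1u .
\]
This contradicts the choice of $r$ when $c_0$ is large enough.
\end{proof}

The second lemma shows that the cutting-plane run is accurate, even though $F$ may be arbitrarily large at the points it visits.

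\begin{lemma}
Suppose $\norm{g_0}\le1$ and $\norm g\le\rho$ on $G_0$. Then lines 3--6 of Algorithm~\ref{alg:general} return an $\eta$-subgradient of $F_G$ at $x$.
\end{lemma}
\begin{proof}
We begin by showing that
\begin{equation}\label{eq:near}
F(z)\le\rho\norm z\qquad\text{whenever }\norm z\le1/\rho .
\end{equation}
Let $g=\nabla F(z)$, and suppose $F^*(g)>2$. By convexity of $F^*$, the vector $g'=g_0+\frac2{F^*(g)}(g-g_0)$ lies in $G_0$. Moreover
\[
\ip{g-g_0}z=F^*(g)+F(z)-\ip{g_0}z\ge F^*(g).
\]
Hence $2\le\ip{g'-g_0}z\le(\rho+1)/\rho$, which is false. So $g\in G_0$, and $F(z)\le\ip gz\le\rho\norm z$.

\emph{Duality.} For $0\le j\le T$ put
\[
\Phi_j(s,v)=\ip{g_j}{x-A^\top v}-sF^*(g_j)+2(s-1)+2\norm v,\qquad\widehat\Phi=\max_j\Phi_j .
\]
Fenchel's inequality gives $\widehat\Phi\le\Phi$. For $g\in G$, $s\ge1$ and any $v$,
\[
\ip gx-F^*(g)\le\ip g{x-A^\top v}-sF^*(g)+2(s-1)+2\norm v\le\Phi(s,v).
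\]
Thus $F_G(x)\le\Phi$ everywhere.

The problem in line 5 is feasible, since we can put all the weight on $g_0$. Let $V$ be its value and $\bar g$ the returned vector. Convexity of $F^*$ gives $\bar g\in G$ and
\begin{equation}\label{eq:V}
V\le\ip{\bar g}x-F^*(\bar g)\le F_G(x)\le\rho .
\end{equation}
For a probability vector $\pi$, the infimum of $\sum_j\pi_j\Phi_j$ over $s\ge1$ and $v$ equals the objective of line 5 if $\pi$ is feasible, and equals $-\infty$ otherwise. The simplex is compact, so the minimax theorem gives $V=\inf\widehat\Phi$. We also have
\[
\widehat\Phi(s,v)\ge\Phi_0(s,v)\ge-1+2(s-1)+\norm v .
\]
Hence $V\ge-1$, and the infimum is attained at some $\omega^\star$. Since $V\le\rho$, this point lies in $\Omega$.

\emph{Volume.} At step $j$, the center-of-gravity method takes the centroid $\omega_j=(s_j,v_j)$ of the remaining body and queries $F$ at $(x-A^\top v_j)/s_j$. Then $\Phi_j(\omega_j)=\Phi(\omega_j)$. The method cuts the body at $\omega_j$ using a subgradient of $\Phi_j$. Every point $\omega$ that it removes satisfies
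\begin{equation}\label{eq:cut}
\widehat\Phi(\omega)\ge\Phi_j(\omega_j)=\Phi(\omega_j)\ge F_G(x).
\end{equation}
If the subgradient is zero, the method stops and~\eqref{eq:cut} holds for every $\omega$, so we regard all points as removed.

Let $\Omega_0=[2\rho,4\rho]\times\{v:\norm v\le1\}$. On this set $\norm{(x-A^\top v)/s}\le1/\rho$, so~\eqref{eq:near} gives $\widehat\Phi\le\Phi\le10\rho$. Put $\alpha=\eta/(11\rho)$ and $\Omega_1=(1-\alpha)\omega^\star+\alpha\Omega_0\subset\Omega$. By convexity, $\widehat\Phi\le V+\eta$ on $\Omega_1$. By the choice of $T$,
\[
\frac{\operatorname{vol}\Omega_1}{\operatorname{vol}\Omega}\ge\Big(\frac\alpha{2\rho}\Big)^{r+1}>(1-1/e)^T .
\]
Fact~\ref{fact:gru} shows that some point of $\Omega_1$ is removed, and~\eqref{eq:cut} then gives $F_G(x)\le V+\eta$. The claim follows from~\eqref{eq:V} and Lemma~\ref{lem:FG}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}

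Set $L=L_k(n\eps/d)^{1/k}$ and $\alpha=L_2/\sqrt n+Ld/(n\eps)$. Then $\alpha$ is the claimed rate, and $\alpha\le2L$. Normalize $F(0;s)=0$, which does not affect excess risk, and write $\Lip(s)=\Lip(F(\cdot;s))$.

\paragraph{The surrogate problem.}
Apply the deterministic rule of Theorem~\ref{thm:general} to $F(\cdot;s)/L$ with $\eta=n^{-3}$, and multiply the result by $L$. This gives $\eta L$-subgradients of a convex $2L$-Lipschitz surrogate $\widetilde F(\cdot;s)$. The surrogate vanishes at $0$, and it equals $F(\cdot;s)$ on $\X$ when $\Lip(s)\le L$. In all cases it is therefore $2\Lip(s)$-Lipschitz on $\X$. Writing $\tilde f=\E\widetilde F(\cdot;S)$, we have
\begin{equation}\label{eq:bias}
\sup_{\X}|f-\tilde f|\le3\,\E\big[\Lip(S)\mathbf 1\{\Lip(S)>L\}\big]\le\frac{3L_k^k}{L^{k-1}}=\frac{3Ld}{n\eps}\le3\alpha .
\end{equation}

\paragraph{The algorithm.}
Let $x_0=0$ and $I=\lfloor\log_2n\rfloor$. Phase $i=1,\dots,I$ uses a fresh batch $\mathcal S_i$ of $n_i=\lfloor n/2^i\rfloor$ samples. Put $\lambda_i=8^i\alpha$ and $\Delta_i=4L/(\lambda_in_i)$, and let
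\[
w_i=\operatorname*{argmin}_{w\in\X}\Big\{\frac1{n_i}\sum_{s\in\mathcal S_i}\widetilde F(w;s)+\frac{\lambda_i}2\norm{w-x_{i-1}}^2\Big\}.
\]
The point $w_i$ lies within $2L/\lambda_i$ of $x_{i-1}$. On the part of $\X$ within that distance, our approximate subgradients of the objective have norm at most $4L$. Run $8n_i^2$ steps of the method of Fact~\ref{fact:sub} on this set, and call the result $\hat w_i$. Since $\lambda_in_i^2\le2Ln^3$, its error is at most
\[
\frac{4L^2}{\lambda_in_i^2}+\frac L{n^3}\le\frac{8L^2}{\lambda_in_i^2}=\frac{\lambda_i\Delta_i^2}2 .
\]
Thus $\norm{\hat w_i-w_i}\le\Delta_i$ on every input. Draw $\xi_i$ with density proportional to $\exp(-\eps\norm\xi/(3\Delta_i))$, and let $x_i$ be the projection of $\hat w_i+\xi_i$ onto $\X$. The output is $\hat x=x_I$. The algorithm calls the rule $\sum_i8n_i^3=O(n^3)$ times, and each call makes $O(d\log(nd))$ queries.

\paragraph{Privacy.}
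Fix $x_{i-1}$. Replacing one sample changes the objective by a $4L/n_i$-Lipschitz function. This moves $w_i$ by at most $\Delta_i$, and hence $\hat w_i$ by at most $3\Delta_i$. Each phase is therefore $\eps$-DP. The batches are disjoint, so the whole algorithm is $\eps$-DP.

\paragraph{Utility.}
We have $\E\norm{\xi_i}^2=9d(d+1)\Delta_i^2/\eps^2$ and $\Delta_i\le8L4^{-i}/(\alpha n)$. Hence $\E\norm{x_i-w_i}^2=O(16^{-i})$. Let $w_0$ minimize $\tilde f$ over $\X$, so that this bound also holds for $i=0$.

We use the stability argument of~\cite{SSSS09}. Replacing a sample $S$ of the batch by an independent copy $S'$ moves $w_i$ by at most $2(\Lip(S)+\Lip(S'))/(\lambda_in_i)$. By exchangeability, the expected difference between the population and empirical surrogate losses of $w_i$ is at most
\[
\frac{4\,\E[\Lip(S)(\Lip(S)+\Lip(S'))]}{\lambda_in_i}\le\frac{8L_2^2}{\lambda_in_i}.
\]
The pair $(w_{i-1},x_{i-1})$ is independent of $\mathcal S_i$. Comparing the objective of phase $i$ at $w_i$ and at $w_{i-1}$ gives
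\[
\E[\tilde f(w_i)-\tilde f(w_{i-1})]\le\frac{\lambda_i}2\E\norm{w_{i-1}-x_{i-1}}^2+\frac{8L_2^2}{\lambda_in_i}=O(2^{-i}\alpha).
\]
Finally, $\tilde f$ is $2L_2$-Lipschitz on $\X$, so $\E[\tilde f(x_I)-\tilde f(w_I)]=O(L_24^{-I})=O(\alpha)$. Summing these bounds and applying~\eqref{eq:bias} completes the proof. \qed

\section{Proofs from Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:pointwise}}

Let $q\ge1$ bound the total number of queries, including set-up, and put $m=30q$. Let $I_0=[-\frac1{4C},\frac1{4C}]$. For $j=1,\dots,m$, divide $I_{j-1}$ into five equal closed intervals, and let $I_j$ be the second or the fourth according to an independent fair bit. Define
\begin{gather*}
h(t)=\max_{0\le j\le m}3^{m-j}\,\frac{\dist(t,I_j)}{|I_m|},\\
F_\circ(z)=4h(z_1)+2|z_2|-3,\qquad F_\sigma(z)=\max\{F_\circ(z),\sigma z_2\}\quad(\sigma=\pm1).
\end{gather*}
These functions are convex and bounded below.

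Suppose $t\notin I_j$ for some $j<m$. Then $\dist(t,I_{j+1})\ge|I_{j+1}|$, which has two consequences. First, $\dist(t,I_i)\le2\dist(t,I_{j+1})$ for all $i>j+1$. So on the open set $\R\setminus I_j$, the function $h$ is determined by the first $j+1$ bits. Second, $h(t)\ge1$. So $F_\sigma=F_\circ$ near every point $z$ with $z_1\notin I_j$.

Fix the seed and run the rule at $x=0$ on $F_\circ$, revealing the bits in order. Suppose $j$ bits are known when a query $z$ arrives. While $z_1\in I_j$, reveal the next bit and increase $j$. Then reveal one more bit. By the first consequence, the known bits determine the answer. We stop the process if all $m$ bits are revealed.

The two candidates for each interval are disjoint, so each bit revealed in the while loop ends that loop with probability at least $1/2$. A query therefore reveals at most three bits in expectation. By Markov's inequality, fewer than $m$ bits are revealed with probability at least $9/10$. In that case, the second consequence shows that the runs on $F_+$, $F_-$ and $F_\circ$ coincide. Call their common output $g$.

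Let $\theta$ be the midpoint of $I_m$, and let $y_\sigma=\theta e_1-\frac\sigma2e_2\in\X$. At this point $F_\circ$ equals $-2$ and the linear piece equals $-1/2$. Hence $\nabla F_\sigma(y_\sigma)=\sigma e_2$, and pointwise faithfulness gives $\gh_{F_\sigma}(y_\sigma)=\sigma e_2$. If $\norm g\le C$, then
\[
\frac12\sum_{\sigma=\pm1}\ip{g-\sigma e_2}{x-y_\sigma}=-g_1\theta-\frac12\le-\frac14 .
\]
For a uniformly random $\sigma$, the event in the theorem thus has probability at least $9/20$. Some fixed choice of the bits and of $\sigma$ gives at least this probability over the seed.

For the last claim, take an algorithm that approximates subgradients of the Lipschitzian extension $F_1$, and let it first return $\nabla F(x)$ whenever $\norm{\nabla F(x)}\le1$. By Lemma~\ref{lem:FG}, such a vector is an exact subgradient of $F_1$, so the modified algorithm is at least as accurate. It is also pointwise faithful. Take $F,x,y$ as constructed above. The output at $y$ is exact. Whenever the output at $x$ is a $\frac15$-subgradient, it has norm at most $1$ and the inner product in the theorem is at least $-1/5$. This happens with probability less than $2/3$. \qed

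\end{document}
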